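\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newcommand{\fin}{\hfill\rule{0.25cm}{0.25cm}}
\newenvironment{dem}{\noindent{\bf Proof. }}{\fin\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\cd}{\xrightarrow{\mathcal{D}}}

\begin{document}
\title{\bf Inference and change-point monitoring for time series of counts
with arbitrarily varying conditional distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study count series whose conditional mean is, from some time on, a known function of a parameter and of the infinite past. Nothing else is modelled. The earlier history is unknown, and the conditional distribution may change at every step in reaction to the data. The empirical information then need not converge, the conditional variances cannot be estimated, and the usual sandwich interval can have coverage close to zero. We construct a $\sqrt n$-consistent estimator whose normalized error is asymptotically standard normal, uniformly over this class. Calibrated forecasts take the place of the ergodic theorem. The estimator attains Godambe's bound whenever the process approaches a stationary ergodic regime. Under breaks in the dispersion, our test attains a sharp power bound in which the square roots of the informations add. Finally, we obtain an open-end monitoring scheme that keeps its level over the whole class.

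\section{Introduction}
Let $Y=(Y_t)_{t\in\Z}$ be a process of counts, adapted to a filtration $(\F_t)$ that may contain unobserved variables, such that
\begin{equation}\label{model}
\lambda_t:=\E(Y_t|\F_{t-1})=f_{\theta^*}(Y_{t-1},Y_{t-2},\ldots)\quad\text{for all } t\ge1 .
\end{equation}
Here $\theta^*\in\Theta\subset\R^d$, the observations are $Y_1,Y_2,\ldots$, and $(Y_t)_{t\le0}$ is neither observed nor modelled. Put $\varepsilon_t=Y_t-\lambda_t$ and $v_t=\E(\varepsilon_t^2|\F_{t-1})$.

For conditionally Poisson counts, the stationary theory is due to Fokianos {\it et al.} \cite{FRT} and Doukhan and Kengne \cite{DK}, among others. Kengne and Ngongo \cite{KN} stressed that a process is not stationary after a break. They proved that the maximum likelihood estimator (MLE) remains asymptotically normal after an unknown past, applied this to sequential change-point detection, and proposed non-Poisson conditional distributions as the next problem. Their proof couples $Y$ with a stationary process. The semiparametric theory of (\ref{model}) also rests on stationarity; see Ahmad and Francq \cite{AF}, Aknouche and Francq \cite{AkF}, and Diop and Kengne \cite{DiK}.

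We ask whether a stationary regime is needed at all. Subject to moment and nondegeneracy bounds, we let the conditional law of $Y_t$ be \emph{any} distribution with mean $\lambda_t$, chosen anew at each time. Overdispersion may, for example, appear after an outbreak and fade later. Normalized scores then need not be Gaussian or even mixed Gaussian in the limit, and studentizing does not repair this (Proposition \ref{fail}).

Existing remedies need more structure. Xu and Phillips \cite{XP} treat deterministic, piecewise smooth variances. The bootstrap of Boswijk {\it et al.} \cite{BCGR} allows persistent stochastic volatility without leverage. The recent change-point tests of Heinrichs and Mies \cite{HM} use a time change of the Brownian limit, and Lai and Siegmund \cite{LS} use a random sample size. In adaptive experiments, normality is restored by dividing each score by a consistent estimate of its conditional standard deviation; see Luedtke and van der Laan \cite{LL} and Leiner {\it et al.} \cite{LDR}. No such estimate exists here, since $Y_t$ may be the only observation that carries information on $v_t$. Self-normalized martingale inequalities \cite{PLS} avoid this difficulty, but they give conservative regions.

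\medskip
Our first contribution shows that asymptotically exact inference is possible nevertheless. Theorem \ref{main} gives one nonrandomized estimator $\wh\theta_n$ and an observable matrix $J_n$, of order at least $n$, such that
\[ n^{-1/2}J_n(\wh\theta_n-\theta^*)\cd\mathcal N(0,I_d)\quad\text{uniformly over the whole class.}\]
The idea is that the variances need only be forecast in a \emph{calibrated} way, so that the errors cancel against the weights actually used. Such forecasts exist for every sequence, by the fixed point method of Kakade and Foster \cite{KF} and Vovk {\it et al.} \cite{VTS}. We use that method twice: first to force the information identity, then to force a linear quadratic variation while keeping the Jacobian nondegenerate.

The second contribution is the exact price of this robustness. If $Y$ approaches a stationary ergodic regime, there is none (Theorem \ref{eff}). If the dispersion has breaks, and $\mathcal I(s)$ is the Fisher information per observation at time $ns$, then the usual total $\int_0^1\mathcal I(s)ds$ is replaced by
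\[ \Big(\int_0^1\sqrt{\mathcal I(s)}\,ds\Big)^2 .\]
A valid test can exceed this bound only by being less powerful than ours in a scenario with fewer breaks (Theorem \ref{opt}).

The third contribution is a monitoring scheme for $\theta^*$ whose level is not inflated by changes of distribution. When all conditional moments are bounded, its delay for a fixed change at a time proportional to $m$ is $\mathcal O_P(m^\epsilon)$ for any prescribed $\epsilon>0$, where $m$ is the size of the historical sample. The bound of \cite{KN} in the Poisson case is $\mathcal O_P(m^{1/2+\epsilon})$.

Section 2 contains the assumptions and examples. Section 3 treats inference and Section 4 treats monitoring. Section 5 concludes, and the proofs are in Section 6.

\section{Assumptions and examples}
\subsection{Assumptions}
The notation is as follows:
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_p$ is the $L^p$ norm, and $\succeq$ is the order of symmetric matrices;
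\item $\partial$ is the derivative in $\theta$, $f^t_\theta=f_\theta(Y_{t-1},Y_{t-2},\ldots)$ and $\wh f^t_\theta=f_\theta(Y_{t-1},\ldots,Y_1,0,\ldots)$;
\item $\BM$ is a standard $d$-dimensional Brownian motion, $\Phi$ is the standard normal distribution function, and $q_\alpha=\Phi^{-1}(1-\alpha)$.
\end{enumerate}
The set $\Theta$ is compact and convex with nonempty interior. For each count sequence $y$ with $\sum_kk^{-3/2}y_k<\infty$, the map $\theta\mapsto f_\theta(y)$ is twice continuously differentiable on $\Theta$. Fix constants $M\ge1$, $\gamma\in(3/2,2]$, $\bar\alpha\in(0,1)$, $p_0>1$ and $r>2$. The estimator does not use them.

\medskip
\noindent{\bf Assumption A$(\Theta)$:} For $\theta\in\Theta$ and $i=0,1,2$, we have $\|\partial^if_\theta(0)\|\le M$ and
\[\|\partial^if_\theta(y)-\partial^if_\theta(\tilde y)\|\le M\sum_{k\ge1}k^{-\gamma}|y_k-\tilde y_k| .\]
Moreover $0\le f_\theta(y)\le M+\sum_k\alpha_k(\theta)y_k$, where $0\le\alpha_k(\theta)\le Mk^{-\gamma}$ and $\sum_k\alpha_k(\theta)\le\bar\alpha$.

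\medskip
\noindent{\bf Assumption Mom:} $\E Y_t^{p_0}\le M$ for $t\le0$. For $t\ge1$, $v_t\ge1/M$ and $\E(Y_t^r|\F_{t-1})\le M(1+\lambda_t)^r$.

\medskip
\noindent{\bf Assumption Id$(\Theta)$:} Let $\mathcal Y$ be a fixed set of counts containing $0$, and let $\mathcal Y^*$ be the set of finitely supported $\mathcal Y$-valued sequences. If $f_\theta=f_{\vartheta}$ on $\mathcal Y^*$, then $\theta=\vartheta$. If $u'\partial f_\theta=0$ on $\mathcal Y^*$, then $u=0$. In addition, one of the following holds:
\begin{itemize}
\item[(a)] every $f_\theta$ is affine in $y$;
\item[(b)] for a fixed positive function $\pi$, $P(Y_t=y|\F_{t-1})\ge\pi(y,x)$ on $\{\lambda_t\le x\}$, for all $t\ge1$, $y\in\mathcal Y$, $x>0$.
\end{itemize}

These assumptions are in force throughout. We denote by $\PP(\theta^*)$ the class of all processes that satisfy them together with (\ref{model}), and set $\PP=\bigcup_{\theta\in\Theta}\PP(\theta)$. A limit holds \emph{uniformly over} $\PP$ if it holds along every sequence of elements of $\PP$. The parameter may lie on the boundary of $\Theta$, the function $f_\theta$ need not be a contraction, and $Y_t$ may have infinite variance.

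\subsection{Examples}
\subsubsection{Linear and threshold autoregressions}
The INGARCH(1,1) recursion $\lambda_t=\omega+a\lambda_{t-1}+bY_{t-1}$ corresponds to
\[f_\theta(y)=\frac{\omega}{1-a}+b\sum_{k\ge1}a^{k-1}y_k.\]
Assumptions A$(\Theta)$ and Id$(\Theta)$(a) hold if $\Theta\subset\{\omega>0,\ a\ge0,\ b>0,\ a+b<1\}$. The conditional laws are then restricted by Mom alone. They may switch by any rule between Poisson, negative binomial and zero-inflated laws whose dispersion parameters stay in a compact set.

For the threshold model $f_\theta(y)=\omega+b^+\max(y_1-\ell,0)+b^-\min(y_1,\ell)$, with $\ell\ge1$ a known integer, one uses (b) with $\mathcal Y=\{0,1,\ell+1\}$. More generally, for convex $\Theta$, the assumptions of Theorem 3.2 of \cite{KN} imply ours.

\subsubsection{Failure of the classical method}
When $f_\theta\equiv\theta$, the Poisson quasi-MLE is the sample mean $\bar Y_n$, and its sandwich statistic is Student's ratio. The next result adapts the classical device of sampling to a foregone conclusion \cite{Ans}.

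\begin{Prop}\label{fail}
For all $q,\epsilon>0$ there is a process, whose conditional law at each time is either Poisson$(1)$ or one fixed negative binomial law with mean $1$, such that
\[\liminf_{n\to\infty}P\Big(n|\bar Y_n-1|\le q\Big\{\sum_{t=1}^n(Y_t-\bar Y_n)^2\Big\}^{1/2}\Big)\le\epsilon .\]
\end{Prop}

\section{Calibrated inference}
\subsection{The estimator}
We first recall the forecasting rule of \cite{KF,VTS}. Outcomes $y_1,y_2,\ldots$ in a Euclidean space are to be forecast by points $c_1,c_2,\ldots$ of a compact convex set $\mathcal C$. Before $y_i$ is seen, we are given linear maps $\Psi_i(c)$ into a second Euclidean space, continuous in $c\in\mathcal C$. Put $\Xi_i=\sum_{j\le i}\Psi_j(c_j)(y_j-c_j)$. The \emph{calibrated forecast} $c_i$ is a fixed point of
\[c\mapsto\mathrm{proj}_{\mathcal C}\big(c+\Psi_i(c)'\,\Xi_{i-1}\big),\]
which exists by Brouwer's theorem. It satisfies
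\begin{equation}\label{VI}
\langle\Xi_{i-1},\Psi_i(c_i)(y-c_i)\rangle\le0\quad\text{for all } y\in\mathcal C .
\end{equation}
Ties between fixed points or minimizers are broken lexicographically, so all choices are measurable.

Time is divided into epochs $E_N=\{N+1,\ldots,2N\}$, $N=1,2,4,\ldots$ Choose nondecreasing integers $K=K_N\ge2$ and divisors $L=L_N$ of $N$ with
\[K\to\infty,\qquad \log K=o(\log L),\qquad\log L=o(\log N).\]
For $t\in E_N$ and $B\subset E_N$, put
\[U_t=1+\sum_{k=1}^{t-1}k^{-3/2}Y_{t-k},\qquad\chi_t=\ind\{U_t\le K\},\qquad S(B,\theta)=\sum_{t\in B}\chi_t(Y_t-\wh f^t_\theta)^2 .\]
The following three steps are run afresh in each epoch $E_N$, $N\ge2$.

\medskip
\noindent{\it Step 1: linearization.} Let $\bar\theta_N$ minimize $S(E_{N/2},\cdot)$ over $\Theta$. For $t\in E_N$, put
\[x_t=\chi_t\,\partial\wh f^t_{\bar\theta_N},\qquad e_t=\chi_t(Y_t-\wh f^t_{\bar\theta_N}),\qquad Z_t=e_t+x_t'\bar\theta_N .\]

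\noindent{\it Step 2: variance forecasts.} Enumerate the finite words of counts. Let $z^{(i)}_t$ be the indicator that $(Y_{t-1},\ldots,Y_1,0,\ldots)$ begins with the $i$th word. Let $\wh v_t\in[K^{-3},K^3]$ be the calibrated forecast of $e_t^2$ for the maps given by multiplication by the vector
\begin{equation}\label{Psi}
\Psi_t(v)=\Big(\frac{x_tx_t'}{v^2},\ \frac{x_tx_t'}{U_t^2\,v},\ \frac{z_t^{(1)}x_t}{v},\ldots,\frac{z_t^{(K)}x_t}{v}\Big).
\end{equation}
Set $w_t=x_t/\wh v_t$.

\medskip
\noindent{\it Step 3: information forecasts.} Cut $E_N$ into consecutive blocks $B_1,\ldots,B_L$ of length $N/L$, and put
\[Q_l=\frac LN\sum_{t\in B_l}w_tx_t',\qquad \mathcal C_N=\{\Gamma=\Gamma':\ K^{-1}I_d\preceq\Gamma\preceq K^6I_d\},\qquad\zeta=L^{-1/(2d^2)}.\]
Take a maximal $\zeta$-separated subset $\mathcal A_N$ of $\mathcal C_N$, and a continuous partition of unity $(\phi_A)_{A\in\mathcal A_N}$ on $\mathcal C_N$ with $\phi_A$ supported within distance $2\zeta$ of $A$. Let $\Gamma^{(l)}\in\mathcal C_N$ be the calibrated forecast of $Q_l$ for the maps $\Psi(\Gamma)X=(\phi_A(\Gamma)X)_{A\in\mathcal A_N}$. Set $\Gamma_t=\Gamma^{(l)}$ for $t\in B_l$.

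\medskip
For $t=1,2$, set $x_t=w_t=0$, $Z_t=0$ and $\Gamma_t=I_d$. The quantities $x_t$, $w_t$ and $\Gamma_t$ are functions of $Y_1,\ldots,Y_{t-1}$. Define
\[W_n(\theta)=\sum_{t=1}^n\Gamma_t^{-1/2}w_t(Z_t-x_t'\theta),\qquad J_n=\sum_{t=1}^n\Gamma_t^{-1/2}w_tx_t' .\]
The estimator $\wh\theta_n\in\R^d$ solves the linear equation $W_n(\theta)=0$; it is set to $0$ if $J_n$ is singular. For a linear form $u'\theta$ with $u\neq0$ fixed, put $\sigma(\Gamma)=(u'\Gamma^{-1}u)^{1/2}$ and
\[T_n(\psi)=\frac1{\sqrt n}\sum_{t=1}^n\frac{u'\wh\theta_n-\psi+u'\Gamma_t^{-1}w_t(Z_t-x_t'\wh\theta_n)}{\sigma(\Gamma_t)} .\]

\subsection{Asymptotic normality}
\begin{Theo}\label{main}
For every process in $\PP$, $\wh\theta_n\to\theta^*$ almost surely. Moreover, uniformly over $\PP$:
\begin{itemize}
\item[(i)] $(n^{-1/2}W_{[ns]}(\theta^*))_{s\ge0}$ converges weakly to $\BM$, and
\[n^{-1/2}J_n(\wh\theta_n-\theta^*)\cd\mathcal N(0,I_d);\]
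\item[(ii)] $T_n(u'\theta^*)\cd\mathcal N(0,1)$;
\item[(iii)] for a constant $c>0$, with probability tending to one, $J_n+J_n'\succeq cnI_d$ and $\sum_{t\le n}\sigma(\Gamma_t)^{-1}\ge cn$.
\end{itemize}
\end{Theo}
Thus the ellipsoid $\{\theta:\|W_n(\theta)\|^2\le n\chi^2_{d,1-\alpha}\}$ and the interval $\{\psi:|T_n(\psi)|\le q_{\alpha/2}\}$ have coverage tending to $1-\alpha$ and diameter $\mathcal O_P(n^{-1/2})$, uniformly over $\PP$. The matrix $J_n/n$ need not converge.

\subsection{Efficiency}
\noindent{\bf Assumption S:} The family $(Y_t^2)_{t\in\Z}$ is uniformly integrable. There are a stationary ergodic count process $\tilde Y$ and a measurable function $v$ such that, with $\tilde v_t=v(\tilde Y_{t-1},\tilde Y_{t-2},\ldots)$, both $Y_t-\tilde Y_t$ and $v_t-\tilde v_t$ tend to $0$ in probability.

\medskip
Under this assumption, put $\tilde x_t=\partial f_{\theta^*}(\tilde Y_{t-1},\tilde Y_{t-2},\ldots)$ and
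\begin{equation}\label{Sigma}
\Sigma=\E\big(\tilde x_0\tilde x_0'/\tilde v_0\big).
\end{equation}
Then $\Sigma^{-1}$ is Godambe's bound \cite{God}, the variance given by the optimal estimating function when $v$ is known. For Poisson, Bernoulli and fixed-size negative binomial models, $\Sigma$ is the Fisher information.

\begin{Theo}\label{eff}
For a process in $\PP$ satisfying S, the matrix $\Sigma$ is positive definite, $J_n/n\to\Sigma^{1/2}$ in probability, and
\[\sqrt n(\wh\theta_n-\theta^*)\cd\mathcal N(0,\Sigma^{-1}).\]
\end{Theo}
In the Poisson model of \cite{KN}, Assumption S follows from Proposition 2.1 and Lemma 7.1 of that paper, so $\wh\theta_n$ has the same limit law as the MLE. Adaptation to $v$ was obtained by Wefelmeyer \cite{Wef} for Markov chains and in \cite{AkF} for parametric variances. Here $v$ is any measurable function of the infinite past.

\medskip
We now turn to breaks in the dispersion. Let $\theta^*$ be an interior point of $\Theta$, and assume that
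\begin{equation}\label{contr}
\inf_{\theta,y}f_\theta(y)>0,\qquad|f_{\theta^*}(y)-f_{\theta^*}(\tilde y)|\le\sum_k\alpha_k(\theta^*)|y_k-\tilde y_k| .
\end{equation}
Let $G_\nu$ be a gamma variable with mean $1$ and variance $1/\nu$, with $G_\infty=1$. Let NB$(\lambda,\nu)$ be the Poisson mixture with intensity $\lambda G_\nu$, so that $\nu=\infty$ gives the Poisson law. Fix finitely many dates $0=s_0<s_1<\cdots<1$, and sizes $\nu_i\in(0,\infty]$ with $\bar\alpha\|G_{\nu_i}\|_4<1$. Take $M$ large enough and $\pi$ small enough for the conditional laws NB$(\lambda_t,\nu_i)$ to be allowed in $\PP$.

In \emph{scenario $j$}, only the first $j$ breaks occur. That is, the filtration is the natural one, $Y_t=0$ for $t\le0$, and the conditional law is NB$(\lambda_t,\nu_i)$ on $(ns_i,ns_{i+1}]$ for $i<j$, and NB$(\lambda_t,\nu_j)$ after $ns_j$. Write $\E^j_h$ for expectation in scenario $j$ with parameter $\theta^*+h/\sqrt n$. Let $\Sigma_i$ be the matrix (\ref{Sigma}) of the stationary solution with size $\nu_i$, and let $\sigma_i=\sigma(\Sigma_i)$. Then $\sigma_i^{-2}$ is the information per observation on $u'\theta$ in regime $i$. Put
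\[\kappa_j=\sum_{i<j}\frac{s_{i+1}-s_i}{\sigma_i}+\frac{1-s_j}{\sigma_j},\qquad \omega_j(h)=\Phi(\kappa_j\,u'h-q_\alpha).\]
A sequence of tests $\varphi_n(Y_1,\ldots,Y_n)\in[0,1]$ is called \emph{valid} if $\limsup_n\sup\E\varphi_n\le\alpha$, where the supremum runs over all classes $\PP(\theta)$ with $u'\theta=u'\theta^*$.

\begin{Theo}\label{opt}
In this setting, fix $h$ with $u'h>0$.
\begin{itemize}
\item[(i)] The test $\ind\{T_n(u'\theta^*)>q_\alpha\}$ is valid, and its power at $h$ tends to $\omega_j(h)$ in every scenario $j$.
\item[(ii)] If $(\varphi_n)$ is valid and $\liminf_n\E^i_h\varphi_n\ge\omega_i(h)$ for all $i<j$, then $\limsup_n\E^j_h\varphi_n\le\omega_j(h)$.
\end{itemize}
\end{Theo}
The function $\omega_0$ is the parametric power envelope. Hence, among valid tests that lose nothing without a break, ours is locally most powerful under one break, whatever its date and size.

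In scenario $j$, the parametric envelope has slope at least $(\int_0^1\sigma(s)^{-2}ds)^{1/2}$, where $\sigma(s)$ is the value in force at time $ns$. This exceeds $\kappa_j$ as soon as the $\sigma_i$ differ. So if $\sigma_0\ne\sigma_1$, any test that learns the dispersion and attains the parametric envelope in scenarios $0$ and $1$ is invalid. The loss is moderate. If $f_\theta\equiv\theta$ and the variance is multiplied by $4$ at mid-sample, the efficiency of $T_n$ relative to the parametric test is $9/10$, and that of the sample mean is $16/25$.

\section{Sequential change-point detection}
We adopt the framework of Chu {\it et al.} \cite{CSW}, with historical data $Y_1,\ldots,Y_m$. The hypotheses are:

\medskip
\noindent$\mathbf{H_0}$: the process belongs to $\PP$;

\medskip
\noindent$\mathbf{H_1}$: for some $k^*\ge m$ and $\theta_0^*\ne\theta_1^*$ in $\Theta$, $\lambda_t=f^t_{\theta^*_0}$ for $1\le t\le k^*$ and $\lambda_t=f^t_{\theta_1^*}$ for $t>k^*$.

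\medskip
\noindent Under both, the conditional distribution varies freely within the assumptions of Section 2.

Let $c_\alpha$ be the $(1-\alpha)$-quantile of
\[\mathcal U_d=\sup_{1\le s\le t<\infty}\frac1t\|\BM(t)-\BM(s)-(t-s)\BM(1)\| .\]
This variable is a nonzero continuous seminorm of a centered Gaussian element of a separable Banach space, so its law is continuous. For $k>m$, define
\[D_k(\theta)=\max_{m\le\ell\le k}\frac{\sqrt m}k\Big\|W_k(\theta)-W_\ell(\theta)-\frac{k-\ell}mW_m(\theta)\Big\|,\qquad\wh C_k=\inf_{\theta\in\Theta_m}D_k(\theta),\]
where $\Theta_m=\{\theta\in\R^d:\|W_m(\theta)\|\le c_\alpha\sqrt m\}$. The maximum over $\ell$ follows \cite{KN,GKD}. The infimum over $\theta$ is needed because $J_k$ may not grow linearly, so the estimation error does not cancel.

Large changes are caught sooner by a second detector. For $k\in E_N$, put
\[\wh G_k=\max_{N\le\ell<k}\Big\{S((\ell,k],\bar\theta_N)-\min_{\theta\in\Theta}S((\ell,k],\theta)\Big\}.\]
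Fix $\beta\in(1/r,1/2)$. The alarm is raised at time
\[\tau(m)=\inf\{k>m:\ \wh C_k>c_\alpha\ \text{ or }\ \wh G_k>k^\beta\}.\]

\subsection{Asymptotics under the null hypothesis}
\begin{Theo}\label{null}
We have $\limsup_{m\to\infty}\sup_{\PP}P(\tau(m)<\infty)\le\alpha$. For every process in $\PP$ satisfying S, $P(\tau(m)<\infty)\to\alpha$.
\end{Theo}

\subsection{Asymptotics under the alternative}
\begin{Theo}\label{alt}
Assume H$_1$, where the process, $k^*$ and $\Delta=\|\theta_1^*-\theta^*_0\|$ may depend on $m$.
\begin{itemize}
\item[(i)] If $\Delta^2\ge(k^*)^{\beta'-1}$ for a fixed $\beta'>\beta$, then, for a constant $C$,
\[P\big(\tau(m)\le k^*+C(k^*)^\beta/\Delta^2\big)\to1 .\]
\item[(ii)] If $k^*=\mathcal O(m)$ and $\sqrt m\,\Delta\to\infty$, then $P(\tau(m)\le k^*+m)\to1$.
\end{itemize}
\end{Theo}
Part (i) covers arbitrarily late changes. For Poisson and negative binomial laws, Mom holds for every $r$, so $\beta$ can be as small as desired.

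\section{Concluding remarks}
A stationary regime is not needed for exact asymptotic inference on the conditional mean of a count series, or for monitoring it at a prescribed level. This answers the question raised at the end of \cite{KN} without specifying a conditional family. The robustness costs nothing under stationarity, and Theorem \ref{opt} gives its cost under breaks in the dispersion.

All results are asymptotic. The tuning sequences were chosen to keep the proofs short, and we make no claim about their behavior in samples of practical size. Some lower bound on the noise is needed, since a linear autoregression that stays constant at an integer value does not identify its parameter.

\section{Proofs of main results}
We allow the single change of H$_1$, and write $\theta_t$ for the parameter in force at time $t$. Without a change, $\theta_0^*=\theta^*$ and $\Delta=0$. The positive constants $C,c,\delta$ may vary from line to line, but they do not depend on the process. An event indexed by $N$ is called \emph{likely} if its complement has probability at most $CN^{-\delta}$. We always take $N$ large.

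Two standard martingale facts are used. For martingale differences $\xi_t$ and $1<p\le2$, the Doob and Burkholder inequalities \cite{HH} give
\begin{equation}\label{BDG}
\E\max_{k\le n}\Big|\sum_{t\le k}\xi_t\Big|^p\le C_p\sum_{t\le n}\E|\xi_t|^p .
\end{equation}
Also, the partial sum process of a martingale difference array converges weakly to $\BM$ if its predictable covariation at each time $s$ tends to $sI_d$ in probability and the conditional Lyapunov condition holds \cite[Theorem VIII.3.33]{JS}.

Let $V_t=1+\sum_{k\ge1}k^{-3/2}Y_{t-k}$. For $t\ge1$ and $i\le2$, the assumptions give
\[\|\partial^i\wh f^t_\theta\|\le MU_t,\qquad\lambda_t\le MV_t,\qquad\E(|\varepsilon_t|^r|\F_{t-1})\le CV_t^r,\qquad V_{t+1}\le V_t+Y_t .\]
The difference $V_t-U_t=\sum_{j\ge0}(t+j)^{-3/2}Y_{-j}$ is $\F_0$-measurable and nonincreasing, and its mean is at most $Ct^{-1/2}$. Moreover $|f^t_\theta-\wh f^t_\theta|\le Mt^{3/2-\gamma}(V_t-U_t)$. With $\delta_0=(\gamma-3/2)/2$, the event $\{V_N-U_N\le N^{\delta_0-1/2}\}$ is therefore likely, and on it
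\begin{equation}\label{trunc}
V_t\le2U_t,\qquad\sup_\theta|f^t_\theta-\wh f^t_\theta|\le MN^{-1/2-\delta_0}\qquad(t\in E_N).
\end{equation}
When dealing with $E_N$ we work on this event. It belongs to $\F_0$, so martingale properties are preserved.

\paragraph{Excitation and the preliminary estimator}
\begin{lem}\label{exc}
There is a constant $K_0$ with the following property. Let $B\subset\N$ be an interval of length $b$ on which $\theta_t$ is constant. With probability at least $1-Cb^{-\delta}$, for all $\theta,\vartheta\in\Theta$ and $u\in\R^d$,
\[\sum_{t\in B,\,U_t\le K_0}(\wh f^t_\theta-\wh f^t_\vartheta)^2\ge cb\|\theta-\vartheta\|^2,\qquad\sum_{t\in B,\,U_t\le K_0}(u'\partial\wh f^t_\theta)^2\ge cb\|u\|^2 .\]
\end{lem}
\begin{dem}
{\it Step 1: $V_t$ is bounded half of the time.} Let $1<p<\min(p_0,2)$, and define $\rho$ by $1/p=1-\rho+\rho/r$. By interpolation,
\[\E(Y_t^p|\F_{t-1})^{1/p}\le M^{\rho/r}(1+\lambda_t).\]
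Choose $p$ so close to $1$ that $\bar\alpha M^{\rho/r}<1$. Minkowski's inequality and induction then give $\sup_{t\in\Z}\|Y_t\|_p\le C$.

Write $B=(t_0,t_0+b]$ and $X=\sum_{t\in B}\sum_{k\ge t-t_0}k^{-3/2}Y_{t-k}$, so that $\E X\le C\sqrt b$. The growth bound in A$(\Theta)$ gives
\[(1-\bar\alpha)\sum_BY_t\le Mb+MX+\sum_B\varepsilon_t,\qquad\text{and also}\qquad\sum_BV_t\le b+3\sum_BY_t+X .\]
By (\ref{BDG}), $\E|\sum_B\varepsilon_t|\le Cb^{1/p}$. Hence, for a constant $K_1$ and with probability at least $1-Cb^{-\delta}$, we have $V_t\le K_1$ for at least $b/2$ times $t\in B$.

\medskip
{\it Step 2: a small-ball bound.} Consider the compact set of triples $(\theta,\vartheta,u)$ with $\|u\|=1$ and $\theta-\vartheta=\|\theta-\vartheta\|u$. To each triple associate
\[H(y)=\int_0^1u'\partial f_{\vartheta+s(\theta-\vartheta)}(y)\,ds,\qquad H^t=H(Y_{t-1},\ldots,Y_1,0,\ldots).\]
Both assertions amount to $\sum_{t\in B,\,U_t\le K_0}(H^t)^2\ge cb$ for all triples. By Id$(\Theta)$, no $H$ vanishes identically on $\mathcal Y^*$. We claim that for each triple there are $q\ge1$ and $\eta>0$ such that, for all $t\ge1$,
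\begin{equation}\label{sb}
P(|H^{t+q}|\ge2\eta\,|\,\F_{t-1})\ge2\eta\quad\text{on }\{V_t\le K_1\}.
\end{equation}

In case (a), $H(y)=h_0+\sum_kh_ky_k$, and (\ref{sb}) is trivial if $H$ is constant. Otherwise let $q\ge1$ be the first index with $h_q\ne0$. Then $H^{t+q}-h_qY_t$ is $\F_{t-1}$-measurable. So $|H^{t+q}|\ge|h_q|/2$ unless $Y_t$ equals one particular $\F_{t-1}$-measurable count $y$. Let $\varrho=P(Y_t\ne y|\F_{t-1})$. If $\varrho\le1/2$, then $y\le2\lambda_t$, and H\"older's inequality gives
\[1/M\le v_t\le\E((Y_t-y)^2|\F_{t-1})\le C\varrho^{1-2/r}.\]
Thus $\varrho$ is bounded below.

In case (b), take $y\in\mathcal Y^*$ with $H(y)\neq0$. Take $q$ beyond the support of $y$ with $MK_1q^{3/2-\gamma}\le|H(y)|/2$. If $(Y_{t+q-1},\ldots,Y_t)=(y_1,\ldots,y_q)$, then $|H^{t+q}|\ge|H(y)|/2$. The conditional means stay bounded along this path, so its conditional probability is bounded below. This proves (\ref{sb}).

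\medskip
{\it Step 3: conclusion.} We have $\E(V_{t+q}|\F_{t-1})\le(1+M)^qV_t$. So, for $K_0$ large, the event
\[A_t=\{|H^{t+q}|\ge2\eta,\ V_{t+q}\le K_0\}\in\F_{t+q-1}\]
has conditional probability at least $\eta$ on $\{V_t\le K_1\}$. The variables $\ind_{A_t}-P(A_t|\F_{t-1})$ are orthogonal at lags $q$ and above. By Step 1 and Chebyshev's inequality, $\sum_B\ind_{A_t}\ge\eta b/4$ with probability at least $1-Cb^{-\delta}$.

As a function of the triple, $H^{t+q}$ is Lipschitz with constant $CV_{t+q}$. Hence, on $A_t$, the bound $|H^{t+q}|\ge\eta$ holds on a nonrandom neighborhood of the triple. At most $q$ of the times $t+q$ fall outside $B$. Finitely many such neighborhoods cover all triples, and we take the largest $K_0$.
\end{dem}

\begin{lem}\label{ls}
Let $\beta_1>1/r$ and $\vartheta\in\Theta$. Put $g_t(\theta)=\chi_t(\wh f^t_\theta-\wh f^t_\vartheta)$ and $R_t=\chi_t(\lambda_t-\wh f^t_\vartheta)$. It is likely that $\max_{t\in E_N}\chi_t|\varepsilon_t|\le N^{\beta_1}$ and that, for all $\theta\in\Theta$ and all intervals $B\subset E_N$,
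\[\Big|S(B,\theta)-S(B,\vartheta)-\sum_Bg_t(\theta)^2\Big|\le\frac12\sum_Bg_t(\theta)^2+4\sum_BR_t^2+N^{\beta_1}.\]
\end{lem}
\begin{dem}
The left side equals $2|\sum_Bg_t(\varepsilon_t+R_t)|$, and $2|g_tR_t|\le g_t^2/4+4R_t^2$. Fix $1/r<\beta_3<\beta_2<\beta_1$. The bound $\max_{E_N}\chi_t|\varepsilon_t|\le N^{\beta_3}$ fails with probability at most $CK^rN^{1-r\beta_3}$, so it is likely.

Let $\bar\varepsilon_t$ be $\varepsilon_t\ind\{|\varepsilon_t|\le N^{\beta_3}\}$ minus its conditional mean. Since $|g_t|\le CK$, on this likely event we have
\[\sum_{E_N}|g_t(\varepsilon_t-\bar\varepsilon_t)|\le CK^{r+1}N^{1+\beta_3-r\beta_3}\le N^{\beta_3}.\]
With $s=N^{-\beta_2}$ we have $|2sg_t\bar\varepsilon_t|\le1$, and hence
\[\E(e^{\pm2sg_t\bar\varepsilon_t}|\F_{t-1})\le e^{4s^2g_t^2v_t}\le e^{sg_t^2/4}.\]
For fixed $\theta$ and $B$, it follows that $2|\sum_Bg_t\bar\varepsilon_t|\le\frac14\sum_Bg_t^2+N^{\beta_1}/2$, except with probability at most $2\exp(-N^{\beta_1-\beta_2}/2)$. Take a union bound over all intervals and over an $N^{-2}$-net of $\Theta$. Since $g_t$ is $MK$-Lipschitz, the discretization error is $o(N^{\beta_1})$.
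\end{dem}

Apply Lemma \ref{ls} to $E_{N/2}$ with $\vartheta=\theta_0^*$. Apply Lemma \ref{exc} to a subinterval of length at least $N/4$ on which $\theta_t$ is constant. Together with (\ref{trunc}), they show that for each $\beta_1>1/r$ it is likely that
\begin{equation}\label{pilot}
\|\bar\theta_N-\theta_0^*\|^2\le CN^{\beta_1-1}+CK^2\Delta^2(N-k^*)_+/N .
\end{equation}
Fix $\beta_0\in(\beta,1/2)$, where $\beta$ is any number in $(1/r,1/2)$. Call $N$ \emph{regular} if $\Delta^2\le N^{\beta_0-1}$; without a change, every $N$ is regular. For regular $N$ it is likely that $\|\bar\theta_N-\theta_t\|^2\le CK^2N^{\beta_0-1}$ for all $t\in E_N$. By (\ref{trunc}) and Taylor's formula, it is then likely that, for all $t\in E_N$,
\begin{equation}\label{lin}
|e_t-\chi_t\varepsilon_t|\le N^{-1/4},\qquad|Z_t-x_t'\theta_t-\chi_t\varepsilon_t|\le N^{-1/2-\delta}.
\end{equation}

\paragraph{Calibration}
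\begin{lem}\label{cal1}
For regular $N$ it is likely that, for all intervals $B\subset E_N$,
\[\Big\|\sum_{t\in B}\Psi_t(\wh v_t)(v_t-\wh v_t)\Big\|\le N^{1-\delta}.\]
\end{lem}
\begin{dem}
For any predictable sequence with $|\xi_t|\le1$, it is likely that
\begin{equation}\label{lln}
\max_{k\in E_N}\Big|\sum_{N<t\le k}\xi_t(e_t^2-\chi_tv_t)\Big|\le N^{1-\delta},
\end{equation}
with constants that do not depend on the sequence. Indeed, with $\chi_t\varepsilon_t^2$ in place of $e_t^2$ and $p=\min(r/2,2)$, the maximum has $L^p$ norm at most $CK^2N^{1/p}$ by (\ref{BDG}). By (\ref{lin}), the replacement costs at most $N^{-1/4}\sum_{E_N}(2\chi_t|\varepsilon_t|+1)$, whose mean is at most $CKN^{3/4}$.

Taking $\xi_t=1$ gives $\sum_{E_N}e_t^2\le CK^2N$. Lemma \ref{ls} gives $\max_{E_N}e_t^2\le4N^{2\beta_0}$. Write $\Psi_t=\Psi_t(\wh v_t)$. Then $\|\Psi_t\|\le K^9$, and therefore $\|\Xi_t\|\le K^{13}N$.

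If $\chi_t=0$, then $\Psi_t=0$. If $\chi_t=1$, then $v_t\in[K^{-3},K^3]$, and we may take $y=v_t$ in (\ref{VI}). Expanding the square, we get
\[\|\Xi_k\|^2\le K^{18}\sum_{t\in E_N}(e_t^2-\wh v_t)^2+2\sum_{N<t\le k}\langle\Xi_{t-1},\Psi_t\rangle(e_t^2-\chi_tv_t).\]
The first term is at most $N^{1+2\beta_0+o(1)}$. For the second, apply (\ref{lln}) to $\langle\Xi_{t-1},\Psi_t\rangle/(K^{22}N)$ clipped to $[-1,1]$, which gives the bound $N^{2-\delta+o(1)}$. Since $\beta_0<1/2$, it is likely that $\max_k\|\Xi_k\|\le N^{1-\delta}$ for a smaller $\delta$. Finally, apply (\ref{lln}) to each of the $\mathcal O(K)$ coordinates of $K^{-9}\Psi_t$, in order to replace $e_t^2$ by $v_t$ in $\Xi_k$.
\end{dem}

The first component of (\ref{Psi}) yields the information identity
\begin{equation}\label{info}
\Big\|\sum_Bw_tw_t'v_t-\sum_Bw_tx_t'\Big\|\le N^{1-\delta}.
\end{equation}
Call a real function $\phi$ of a positive definite matrix \emph{tame} if its supremum norm and its Lipschitz constant on $\mathcal C_N$ are bounded by a fixed power of $K$. The entries of $\Gamma^{-1/2}$ and $\Gamma^{-1}$, the function $1/\sigma(\Gamma)$, and their products are tame.

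\begin{lem}\label{cal2}
There is $c_0>0$ such that, for regular $N$, the following is likely. For every tame $\phi$, uniformly over intervals $B\subset E_N$,
\[\sum_B\phi(\Gamma_t)(w_tx_t'-\Gamma_t)=o(N),\qquad\sum_B\phi(\Gamma_t)(w_tw_t'v_t-\Gamma_t)=o(N).\]
Moreover, $\Gamma_t\succeq c_0I_d$ for all but $o(N)$ times $t\in E_N$. The $o(N)$ bounds are nonrandom and do not depend on the process.
\end{lem}
\begin{dem}
There are $N^{o(1)}$ blocks, each of length $b=N^{1-o(1)}$. It is thus likely that Lemma \ref{exc} holds on every block, or on its longer part if the block contains the change. Use the second component of (\ref{Psi}) in Lemma \ref{cal1}, together with $v_t\le CU_t^2$. For unit vectors $u$ this gives
\[cb\le\sum_{B_l}\frac{(u'x_t)^2}{U_t^2}\le\sum_{B_l}\frac{(u'x_t)^2v_t}{U_t^2\,\wh v_t}+N^{1-\delta}\le Cb\,u'Q_lu+N^{1-\delta}.\]
Hence $Q_l\succeq2c_0I_d$ for a constant $c_0>0$. Also $Q_l\preceq M^2K^5I_d$, so $Q_l\in\mathcal C_N$.

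Let $D\le\sqrt dK^6$ be the diameter of $\mathcal C_N$. Taking $y=Q_l$ in (\ref{VI}) gives, for $j\le L$,
\[\sum_{A\in\mathcal A_N}\Big\|\sum_{l\le j}\phi_A(\Gamma^{(l)})(Q_l-\Gamma^{(l)})\Big\|^2\le LD^2 .\]
By comparing volumes, $|\mathcal A_N|\le(1+2D/\zeta)^{d^2}\le K^CL^{1/2}$. A tame $\phi$ differs from $\sum_A\phi(A)\phi_A$ by at most $K^C\zeta$ on $\mathcal C_N$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{blocks}
\Big\|\sum_{l\le j}\phi(\Gamma^{(l)})(Q_l-\Gamma^{(l)})\Big\|\le K^C(L^{3/4}+\zeta L)=o(L).
\end{equation}
The at most two incomplete blocks in $B$ contribute at most $K^CN/L=o(N)$. This proves the first bound. The second follows by applying (\ref{info}) to each $B\cap B_l$, at a total cost of $K^CLN^{1-\delta}$.

Finally, let $F(\Gamma)$ be the positive part of $2c_0I_d-\Gamma$. Taking the positive part is a projection onto a convex cone, so $F$ is $1$-Lipschitz and its entries are tame. Since $Q_l\succeq2c_0I_d$, we have $\langle F(\Gamma),Q_l-\Gamma\rangle\ge\|F(\Gamma)\|^2$. By (\ref{blocks}), $\sum_l\|F(\Gamma^{(l)})\|^2=o(L)$. The last assertion follows, because $\|F(\Gamma)\|\ge c_0$ unless $\Gamma\succeq c_0I_d$.
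\end{dem}

\paragraph{Proof of Theorem \ref{main}}
Let $\Omega_n$ be the event that $V_1\le n^{1/16}$ and that the likely events above hold for all $N\ge n^{1/4}$. These events increase with $n$, and $P(\Omega_n^c)\le Cn^{-\delta}$.

Put $a_t=\Gamma_t^{-1/2}w_t$ and $\mathcal M_k=\sum_{t\le k}a_t\varepsilon_t$. The weights are predictable, they satisfy $\|a_t\|\le MK^5$, and they vanish when $\chi_t=0$. On $\{V_1\le n^{1/16}\}\in\F_0$, $\mathcal M$ is a square integrable martingale.

The epochs with $N<n^{1/4}$ contribute at most $n^{1/4+o(1)}V_1^2\le n^{3/8+o(1)}$ to the left sides of (\ref{bracket}) and (\ref{approx}) below. Summing Lemma \ref{cal2} and (\ref{lin}) over the other epochs, we obtain on $\Omega_n$, uniformly in $0\le\ell\le k$ and in unit vectors $y$,
\begin{gather}
\Big\|\sum_{t\le k}a_ta_t'v_t-kI_d\Big\|+\Big\|J_k-\sum_{t\le k}\Gamma_t^{1/2}\Big\|=o(k\vee n),\label{bracket}\\
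\|W_k(\theta^*)-\mathcal M_k\|\le C(k\vee n)^{1/2-\delta},\label{approx}\\
y'(J_k-J_\ell)y\ge\sqrt{c_0}\,(k-\ell)-o(k\vee n).\label{jac}
\end{gather}
For fixed $T$, we also have on $\Omega_n$
\[\sum_{t\le Tn}\E(\|a_t\varepsilon_t\|^r|\F_{t-1})\le n^{1+o(1)}+n^{1/4+r/16+o(1)}=o(n^{r/2}).\]
The martingale functional limit theorem and (\ref{approx}) give the weak convergence in (i), along any sequence in $\PP$. Part (iii) follows from (\ref{jac}) and the last assertion of Lemma \ref{cal2}. The identity $J_n(\wh\theta_n-\theta^*)=W_n(\theta^*)$ then completes (i), and shows that $\wh\theta_n-\theta^*=\mathcal O_P(n^{-1/2})$.

For a fixed process, $\Omega_n$ holds for all large $n$ almost surely. Then (\ref{bracket}) and the martingale strong law give $\mathcal M_n/n\to0$, and hence $\wh\theta_n\to\theta^*$ almost surely.

For (ii), put $b_t=u'\Gamma_t^{-1}w_t/\sigma(\Gamma_t)$. Then
\[\sqrt n\,T_n(u'\theta^*)=\sum_{t\le n}b_t(Z_t-x_t'\theta^*)+\sum_{t\le n}\Big(\frac{u'}{\sigma(\Gamma_t)}-b_tx_t'\Big)(\wh\theta_n-\theta^*).\]
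On $\Omega_n$, Lemma \ref{cal2} gives $\sum_{t\le n}b_t^2v_t=n+o(n)$, and it shows that the row vector multiplying $\wh\theta_n-\theta^*$ is $o(n)$. The second term is therefore $o_P(\sqrt n)$. The first is treated exactly as $W_n(\theta^*)$. \fin

\paragraph{Stretches that approach a stationary regime}
\begin{lem}\label{stat}
Consider a sequence of processes in $\PP(\theta^*)$ for which $Y_t^2$ is uniformly integrable in $t\in\Z$ and $n$. Let $B=(ns,ns']$ with $0\le s<s'$ fixed. Let $\tilde Y$ be stationary ergodic, with a law that does not depend on $n$, and let $\tilde v_t=v(\tilde Y_{t-1},\ldots)$. Assume that
\[\frac1n\sum_{t\in B}\E\big[1\wedge(|Y_t-\tilde Y_t|+|v_t-\tilde v_t|)\big]\to0 .\]
Then $\Sigma\succeq c_0I_d$, and in probability
\[\frac1n\sum_{t\in B}\Big(\|\Gamma_t^{1/2}-\Sigma^{1/2}\|+\big|\sigma(\Gamma_t)^{-1}-\sigma(\Sigma)^{-1}\big|\Big)\to0 .\]
\end{lem}
\begin{dem}
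Let $z_t$ be a fixed finite combination of the $z_t^{(i)}$ with coefficients in $\R^d$, and let $\tilde z_t$ be the same function of the past of $\tilde Y$. Draw $t$ uniformly from $B$. By A$(\Theta)$, (\ref{pilot}) and $K\to\infty$, the difference $(x_t,v_t,z_t)-(\tilde x_t,\tilde v_t,\tilde z_t)$ tends to $0$ in probability. Moreover $v_t\ge1/M$ and $\|x_t\|^2+v_t\le CV_t^2$, and $V_t^2$ is uniformly integrable. It follows that $\E(\|\tilde x_0\|^2+\tilde v_0)<\infty$. It also follows that the two triples can be interchanged in the averages below, up to $o_P(1)$.

Put $w_t^o=x_t/v_t$. For two sequences of vectors, write $\langle p,q\rangle_n=n^{-1}\sum_Bp_t'q_tv_t$ and $|p|_n^2=\langle p,p\rangle_n$. The trace of (\ref{info}) gives $\langle w,w-w^o\rangle_n=o_P(1)$. The last components of (\ref{Psi}) give $\langle z,w-w^o\rangle_n=o_P(1)$. Hence
\[|w-w^o|_n^2+|w-z|_n^2=|z-w^o|_n^2+o_P(1)=(s'-s)\,\E\big(\|\tilde z_0-\tilde x_0/\tilde v_0\|^2\,\tilde v_0\big)+o_P(1).\]
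Combinations of cylinder indicators are dense in $L^2$ of the finite measure $\tilde v_0\,dP$ on the space of pasts. So the expectation can be made arbitrarily small, and $|w-w^o|_n\to0$ in probability. By the Cauchy--Schwarz inequality,
\[\frac1n\sum_B\|w_tx_t'-\tilde x_t\tilde x_t'/\tilde v_t\|=o_P(1).\]

The matrix $\Gamma_t$ is constant on blocks whose lengths tend to infinity. The $L^1$ ergodic theorem on each block, together with Lemma \ref{cal2}, therefore gives $n^{-1}\sum_B\phi(\Gamma_t)(\Gamma_t-\Sigma)=o_P(1)$ for bounded Lipschitz $\phi$. Using the entries of $(\Gamma-\Sigma)/(1+\|\Gamma-\Sigma\|)$, we get
\[\frac1n\sum_B\frac{\|\Gamma_t-\Sigma\|^2}{1+\|\Gamma_t-\Sigma\|}=o_P(1),\qquad\text{and so}\qquad\frac1n\sum_B\|\Gamma_t-\Sigma\|=o_P(1).\]
The last assertion of Lemma \ref{cal2} now gives $\Sigma\succeq c_0I_d$. The maps $\Gamma\mapsto\Gamma^{1/2}$ and $\Gamma\mapsto1/\sigma(\Gamma)$ are continuous at $\Sigma$ and grow at most linearly, which finishes the proof.
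\end{dem}

\paragraph{Proof of Theorem \ref{eff}}
By Lemma \ref{stat} and (\ref{bracket}), $\Sigma$ is positive definite and, for each fixed $T$,
\begin{equation}\label{Jlin}
\max_{k\le Tn}\|J_k-k\Sigma^{1/2}\|=o_P(n).
\end{equation}
The result follows from Theorem \ref{main}(i) and Slutsky's lemma. \fin

\paragraph{Proof of Theorem \ref{opt}}
{\it Local asymptotic normality.} Work first at $h=0$. In regime $i$, write $Y_t=\Pi_t(\lambda_tG_t)$, with independent unit Poisson processes $\Pi_t$ and independent copies $G_t$ of $G_{\nu_i}$. Since $\|\Pi_t(\mu)\|_4\le\mu+2$ and $\bar\alpha\|G_{\nu_i}\|_4<1$, the fourth moments of $Y_t$ are bounded.

We have $\E|\Pi_t(\lambda G_t)-\Pi_t(\tilde\lambda G_t)|=|\lambda-\tilde\lambda|$. So, by (\ref{contr}), the recursion is a contraction in mean, and it has a stationary ergodic solution $\tilde Y$ driven by the same innovations \cite{DW}. As in Lemma 7.1 of \cite{KN}, the bounded numbers $\delta_t=\E|Y_t-\tilde Y_t|$ satisfy $\delta_t\le\sum_k\alpha_k(\theta^*)\delta_{t-k}$ during the regime. Iterating this inequality shows that $\delta_t\to0$, uniformly in $n$, as the time since the start of the regime grows. Thus Lemma \ref{stat} applies to every stretch $B=(ns,ns']$ inside a regime.

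The conditional log-likelihood at time $t$ has gradient
\[\frac{(Y_t-f^t_\theta)\,\partial f^t_\theta}{f^t_\theta+(f^t_\theta)^2/\nu_i}.\]
Its Hessian is dominated by $C(Y_t+V_t)V_t^2$, which is bounded in $L^{4/3}$. By A$(\Theta)$, the Hessian is, up to an error that is small in probability, a continuous function of $\theta$ and of finitely many observations. Taylor's formula, the coupling and the ergodic theorem show that the contribution of $B$ to the log-likelihood ratio of $h$ against $0$ is
\begin{equation}\label{LAN}
h'\mathcal S_n(B)-\tfrac12(s'-s)h'\Sigma_ih+o_P(1),\qquad\mathcal S_n(B)=\frac1{\sqrt n}\sum_B\frac{\varepsilon_t\,\partial f^t_{\theta^*}}{v_t}.
\end{equation}
By the martingale central limit theorem, the conditional law of $\mathcal S_n(B)$ given $\F_{[ns]}$ tends in probability to $\mathcal N(0,(s'-s)\Sigma_i)$. Within a scenario, the laws indexed by different $h$ are therefore mutually contiguous.

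Regard $\mathcal S_n(B)$ as a fixed function of the data, and put $X_n(B)=u'\Sigma_i^{-1}\mathcal S_n(B)/\sigma_i$. By Le Cam's third lemma \cite{vdV}, under any $h$ the conditional law of $X_n(B)$ given $\F_{[ns]}$ tends in probability to
\begin{equation}\label{third}
\mathcal N\big((s'-s)u'h/\sigma_i,\ s'-s\big).
\end{equation}

{\it Proof of (i).} Validity follows from Theorem \ref{main}(ii). With $\theta_n=\theta^*+h/\sqrt n$,
\[T_n(u'\theta^*)=T_n(u'\theta_n)+\frac{u'h}n\sum_{t\le n}\frac1{\sigma(\Gamma_t)}.\]
Under $h$, the first term tends to $\mathcal N(0,1)$ by Theorem \ref{main}. The second tends to $\kappa_ju'h$ by Lemma \ref{stat} and contiguity.

\medskip
{\it Proof of (ii).} We show that validity forces the conditional error principle of adaptive clinical trials \cite{MS}. In scenario $j$, put
\[X_n^-=\sum_{i<j}X_n((ns_i,ns_{i+1}]),\qquad X_n^+=X_n((ns_j,n]).\]
Let $(\mathrm C_j)$ be the statement that $\varphi_n-\ind\{X_n^-+X_n^+>q_\alpha\}\to0$ in probability in scenario $j$. By induction, it suffices to prove the following claim.

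\smallskip
\emph{If $j=0$ or $(\mathrm C_{j-1})$ holds, then $\limsup_n\E^j_h\varphi_n\le\omega_j(h)$. If moreover $\E^j_h\varphi_n\to\omega_j(h)$, then $(\mathrm C_j)$ holds.}

\smallskip
Let $h_0=h-(u'h)\Sigma_j^{-1}u/\sigma_j^2$, so that $u'h_0=0$. Put $\mathcal G=\F_{[ns_j]}$ and $p_n=\Phi\big((X_n^--q_\alpha)/\sqrt{1-s_j}\big)$. We first show that
\begin{equation}\label{cep}
\E^j_{h_0}(\varphi_n|\mathcal G)\le p_n+o_P(1).
\end{equation}
For $j=0$ we have $p_n=\alpha$, and this is validity. Let $j\ge1$. Scenarios $j-1$ and $j$ agree on $\mathcal G$. By $(\mathrm C_{j-1})$ and (\ref{third}),
\[\E^{j-1}_{h_0}(\varphi_n|\mathcal G)=p_n+o_P(1),\qquad\E^{j-1}_{h_0}\varphi_n\to\alpha .\]
Let $\xi_n=\E^j_{h_0}(\varphi_n|\mathcal G)-\E^{j-1}_{h_0}(\varphi_n|\mathcal G)$. Consider the process in which the $j$th break occurs if and only if $\xi_n>0$. It belongs to $\PP(\theta^*+h_0/\sqrt n)$, and its rejection probability is $\alpha+o(1)+\E^j_{h_0}(\xi_n)_+$. Validity forces $(\xi_n)_+\to0$ in probability, which proves (\ref{cep}).

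Let $\Lambda_n$ be the conditional likelihood ratio of $h$ against $h_0$ given $\mathcal G$, in scenario $j$. With $\mu=u'h/\sigma_j>0$, (\ref{LAN}) gives
\[\log\Lambda_n=\mu X_n^+-(1-s_j)\mu^2/2+o_P(1).\]
Define the tight $\mathcal G$-measurable threshold $\varrho_n=\exp\{\mu(q_\alpha-X_n^-)-(1-s_j)\mu^2/2\}$, and the test $\varphi_n^*=\ind\{\Lambda_n>\varrho_n\}$. Then $\varphi_n^*=\ind\{X_n^-+X_n^+>q_\alpha\}+o_P(1)$. By (\ref{third}), $\E^j_{h_0}(\varphi^*_n|\mathcal G)=p_n+o_P(1)$ and $\E_h^j\varphi_n^*\to\omega_j(h)$. The Neyman--Pearson identity reads
\[\E^j_h(\varphi_n^*-\varphi_n|\mathcal G)=\eta_n+\varrho_n\E^j_{h_0}(\varphi_n^*-\varphi_n|\mathcal G),\qquad\eta_n=\E^j_{h_0}\big(|\varphi_n^*-\varphi_n|\,|\Lambda_n-\varrho_n|\,\big|\,\mathcal G\big).\]
By (\ref{cep}), the negative part of the last term in the identity is $o_P(1)$. The left side is bounded, so contiguity gives
\[\omega_j(h)-\E^j_h\varphi_n\ge\E^j_h(1\wedge\eta_n)-o(1).\]
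This proves the power bound. If the bound is attained, then $\eta_n\to0$ in probability. The limit law of $\Lambda_n-\varrho_n$ has no atom at $0$, so $\varphi_n-\varphi_n^*\to0$ in probability, which is $(\mathrm C_j)$. \fin

\paragraph{Proof of Theorem \ref{null}}
Take $\beta_1\in(1/r,\beta)$. By Lemma \ref{ls} with $\vartheta=\theta^*$, and by (\ref{pilot}), it is likely that
\[\max_{k\in E_N}\wh G_k\le CK^2N\|\bar\theta_N-\theta^*\|^2+CN^{\beta_1}\le N^\beta .\]
Summing over $N\ge m/2$, the second detector ever raises an alarm with probability at most $Cm^{-\delta}$.

If the first detector raises an alarm, then either $\theta^*\notin\Theta_m$ or $D_k(\theta^*)>c_\alpha$ for some $k$. In both cases,
\begin{equation}\label{alarm}
\max\Big\{m^{-1/2}\|W_m(\theta^*)\|,\ \sup_{k>m}D_k(\theta^*)\Big\}>c_\alpha .
\end{equation}
Stop $\mathcal M$ just before the trace of its predictable covariation at time $k$ first exceeds $2d(k\vee m)$. By (\ref{bracket}), this never happens on $\Omega_m$. Doob's inequality on the ranges $2^iTm\le k<2^{i+1}Tm$, together with (\ref{approx}), gives
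\[\sup_{k\ge Tm}\frac{\sqrt m}k\max_{\ell\le k}\|W_\ell(\theta^*)\|=\mathcal O_P(T^{-1/2}),\]
uniformly over $\PP$ and $T\ge1$. Hence $\sup_{k\ge Tm}D_k(\theta^*)\le m^{-1/2}\|W_m(\theta^*)\|+\mathcal O_P(T^{-1/2})$.

By Theorem \ref{main}(i), the left side of (\ref{alarm}), restricted to $k\le Tm$, converges in law to $\max\{\|\BM(1)\|,\mathcal U_{d,T}\}$. Here $\mathcal U_{d,T}$ is the supremum defining $\mathcal U_d$, restricted to $t\le T$. Taking $s=1$ and $t\to\infty$ shows that $\|\BM(1)\|\le\mathcal U_d$, so this limit is at most $\mathcal U_d$. Letting $T\to\infty$ proves the first assertion.

With probability tending to one, $\Theta_m$ contains $\wh\theta_m$. By (\ref{jac}),
\begin{equation}\label{diam}
\sup_{\theta\in\Theta_m}\|\theta-\theta^*\|=\mathcal O_P(m^{-1/2}).
\end{equation}
Under S, (\ref{Jlin}) and (\ref{diam}) give $\max_{m<k\le Tm}|\wh C_k-D_k(\theta^*)|=o_P(1)$. Therefore
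\[\liminf_{m\to\infty}P(\tau(m)<\infty)\ge P(\mathcal U_{d,T}>c_\alpha),\]
and the right side tends to $\alpha$ as $T\to\infty$. \fin

\paragraph{Proof of Theorem \ref{alt}}
(i) Let $b=\lceil C_1(k^*)^\beta/\Delta^2\rceil$. Then $b\to\infty$ and $b=\mathcal O((k^*)^{1+\beta-\beta'})$. The interval $(k^*,k^*+2b]$ meets at most two epochs. So it contains an interval $B$ of length $b$ inside one epoch $E_N$, with $k^*/2\le N\le k^*+2b$.

By (\ref{pilot}) with $\beta_1=\beta$, we have $\|\bar\theta_N-\theta_0^*\|\le\Delta/2$ with probability tending to one. Let $k$ be the right endpoint of $B$. Lemma \ref{exc} and Lemma \ref{ls}, with $\vartheta=\theta_1^*$, give, with probability tending to one,
\[\wh G_k\ge S(B,\bar\theta_N)-S(B,\theta_1^*)\ge cb\Delta^2-2N^\beta .\]
This exceeds $k^\beta$ if $C_1$ is large enough.

\medskip
(ii) Choose $\beta'\in(\beta,\beta_0)$. Along subsequences with $\Delta^2\ge(k^*)^{\beta'-1}$, part (i) applies. Otherwise, put $k=k^*+m$. Every $N\le k$ is then regular. The arguments for (\ref{bracket}) and (\ref{jac}) thus remain valid up to time $k$, with $n=m$. By (\ref{lin}),
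\[W_k(\theta)-W_{k^*}(\theta)=(J_k-J_{k^*})(\theta_1^*-\theta)+\mathcal O_P(\sqrt m),\]
where the remainder does not depend on $\theta$. The bound (\ref{diam}) holds with $\theta_0^*$, and $\|W_m(\theta)\|\le c_\alpha\sqrt m$ on $\Theta_m$. Hence $\wh C_k\ge c\sqrt m\,\Delta-\mathcal O_P(1)$, which tends to infinity in probability. \fin

\paragraph{Proof of Proposition \ref{fail}}
Let the negative binomial law have variance $R^2$, with $R$ large. Put $n_0=0$, $n_i=2^{2^i}$ for $i\ge1$, and $X_t=\sum_{s=1}^t(Y_s-1)$. Let $\tau_i$ be the first $t\in(n_{i-1},n_i]$ such that $t\ge n_i/R$ and $|X_t|\ge(q+1)R\sqrt t$, with $\tau_i=\infty$ if there is none. On $(n_{i-1},n_i]$, use the negative binomial law up to time $\tau_i$ and the Poisson law afterwards.

Since $X_{n_{i-1}}=o_P(\sqrt{n_i})$, Donsker's theorem gives, with $d=1$,
\[\liminf_{i\to\infty}P(\tau_i<\infty)\ge P\Big(\sup_{1/R\le s\le1}|\BM(s)|/\sqrt s>q+1\Big).\]
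By the law of the iterated logarithm, the right side tends to $1$ as $R\to\infty$.

On $\{\tau_i<\infty\}$, the conditional variance of $X_{n_i}-X_{\tau_i}$ is at most $n_i\le R\tau_i$. So $|X_{n_i}|\ge(q+\frac12)R\sqrt{\tau_i}$ with conditional probability at least $1-4/R$. On the same event, the martingale law of large numbers gives
\[\sum_{t\le n_i}(Y_t-\bar Y_{n_i})^2\le R^2\tau_i+n_i+o_P(n_i)\le(R^2+2R)\tau_i,\]
except with probability tending to zero. The studentized ratio is then at least $(q+\frac12)/\sqrt{1+2/R}$, which exceeds $q$ for large $R$. \fin

\end{document}
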